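# A Short Proof of the $L_2$ Rate of Convergence for Event History Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a censored semi-Markov process whose log-intensities depend on time-dependent covariates and are estimated by maximum likelihood over a finite-dimensional function space. Huang & Stone (1998) bounded the $L_2$ error of this estimate in terms of the dimension of the space and its distance from the target, allowing for misspecification. A short, self-contained proof of their theorem is given under the original hypotheses. The log-likelihood is expanded once, about a uniform approximation to the target. A scalar inequality bounds the error by the length of the score at that point, and the two terms of the rate come from the mean and the variance of this score. Only first and second moments are used.

*Key words:* intensity functions, maximum likelihood, misspecified model, rate of convergence, self-concordance, semi-Markov process

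## 1. Introduction

Event history data record when individuals move between states, such as kinds of employment or stages of an illness. Moves may recur, follow-up may end early, and the explanatory variables may change along the way. Huang & Stone (1998) found the rate of convergence of non-parametric maximum likelihood estimates in a model with all three features. Our purpose is to give a simpler proof of their result.

Let $Y(t)\in\{1,\dots,K\}$ be the right-continuous state process and let $0=T_0<T_1<\cdots$ be its transition times, with $T_\nu=\infty$ if there is no $\nu$th transition. A transition may lead back to the same state. The external covariate process $\mathbf X=\mathbf X(\cdot)$ is jointly measurable and takes values in a Euclidean set $\mathscr X$. Observation ends at a censoring time $C$ that is independent of the event history given $\mathbf X$ and is at most a constant $\tau>0$. Write $\mathscr T=[0,\tau]$. All functions below are measurable.

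The intensity $\lambda_{wy}=\exp(\alpha_{wy})$ of a move from $w$ to $y$ is a function of the time since the last transition and of the current covariates. Explicitly, let $\mathscr F_\nu$ be generated by $\mathbf X$, $C$ and the event history through $T_\nu$. If $T_{\nu-1}=s<\infty$ and $Y(s)=w$, then for $t>s$,

$$
P(T_\nu\in dt,\ Y(T_\nu)=y\mid\mathscr F_{\nu-1})=\lambda_{wy}(t-s,\mathbf X(t))\,P(T_\nu\ge t\mid\mathscr F_{\nu-1})\,dt, \tag{1.1}
$$

where

$$
P(T_\nu\ge t\mid\mathscr F_{\nu-1})=\exp\Big(-\int_s^t\sum_y\lambda_{wy}(u-s,\mathbf X(u))\,du\Big). \tag{1.2}
$$

Impossible moves are known and are left out of all sums. A state is absorbing if no move from it is possible. The finite-valued functions $\alpha_{wy}$ belonging to the possible moves are the *constituents* of the vector $\boldsymbol\alpha$.

For a function $f$ on $\mathscr T\times\mathscr X$, the event and the exposure contributed by the $\nu$th sojourn are

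$$
\begin{aligned}
D_{\nu wy}(f)&=\operatorname{ind}\big(T_\nu\le C,\ Y(T_{\nu-1})=w,\ Y(T_\nu)=y\big)\,f(T_\nu-T_{\nu-1},\mathbf X(T_\nu)),\\
R_{\nu w}(f)&=\operatorname{ind}\big(T_{\nu-1}<C,\ Y(T_{\nu-1})=w\big)\int_{T_{\nu-1}}^{\min(T_\nu,C)}f(t-T_{\nu-1},\mathbf X(t))\,dt .
\end{aligned}
$$

The sums $D_{wy}=\sum_\nu D_{\nu wy}$ and $R_w=\sum_\nu R_{\nu w}$ are random measures on $\mathscr T\times\mathscr X$. Since sojourns do not overlap, $R_w(1)\le\tau$. Let $\bar D_{wy}$ and $\bar R_w$ be their averages over $n$ independent, identically distributed individuals. The scaled log-likelihood of $\mathbf a=(a_{wy})$ is

$$
l(\mathbf a)=\sum_{w,y}\big[\bar D_{wy}(a_{wy})-\bar R_w(e^{a_{wy}})\big], \tag{1.3}
$$

and $\Lambda(\mathbf a)$ denotes its expectation. The model is a linear function space $H$, which need not contain the true log-intensities. The target $\boldsymbol\alpha^*$ maximizes $\Lambda$ over vectors with constituents in $H$. The estimate $\hat{\boldsymbol\alpha}_n$ maximizes $l$ over vectors with constituents in a finite-dimensional subspace $G$ of $H$.

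Rates for such estimates were obtained by Kooperberg *et al.* (1995) for survival data, following Stone (1994), and by Huang & Stone (1998) in the present setting. The latter proof has two stages. First, a maximizer of $\Lambda$ over $G$ is shown to exist, to be uniformly bounded and to be close to $\boldsymbol\alpha^*$. Then a second localization, with a uniform bound on the Hessian, places the estimate near that maximizer. The supporting tools are a chaining lemma from Huang (1998) and geometric bounds on the densities of the successive transition times. Huang (2001) developed the two-stage argument into a general theory of concave extended linear models, which includes counting process regression. Huang & Su (2021) used the same two stages for penalized splines.

The proof given here has one stage, and the maximizer of $\Lambda$ over $G$ never appears. We expand $l$ about a best uniform approximation to $\boldsymbol\alpha^*$. The score at that point is not centred, but Bessel's inequality bounds its mean. A bound on the remainder that holds on all of $G$ then gives the existence of the estimate and its rate together. The supporting tools also become unnecessary. Orthogonality between sojourns replaces the density bounds, and a variance calculation replaces chaining.

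The individual devices are known. Bach (2010, props 1 and 2) used global Taylor bounds to deduce the existence and location of an optimizer from a small gradient, with both bias and variance absorbed in that gradient; see also Ostrovskii & Bach (2021). Barron & Sheu (1991) used a related perturbation argument for log-densities. The rational form (3.2) of the Taylor bound appears in Abeille *et al.* (2021, lem. 8). The variance calculation for the Gram matrix is that of Newey (1997). Centring events by their exposure is basic to counting process theory (Andersen *et al.*, 1993), although we need only a discrete version. Our contribution is to combine these devices into a direct proof, and each is proved below in the form in which it is used.

Section 2 states the results, and section 3 contains four elementary lemmas. Section 4 shows that the target exists. The main theorem is proved in section 5.

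## 2. Statement of results

The two conditions and two theorems of this section are those of Huang & Stone (1998), with the same numbering.

### 2.1. Existence of the best approximation

**Condition 1**

*There is a constant $c>0$ such that*

(i) *$P(Y(0)=w\mid\mathbf X)\ge c$ for every non-absorbing state $w$;*

(ii) *$P(C=\tau\mid\mathbf X)\ge c$;*

(iii) *for each $t\in\mathscr T$, $\mathbf X(t)$ has a density lying between $c$ and $1/c$ on $\mathscr X$;*

(iv) *$|\alpha_{wy}|\le1/c$ on $\mathscr T\times\mathscr X$ for every possible move.*

By (iii), the Lebesgue measure of $\mathscr X$ is finite and positive.

**Condition 2**

*Every limit in Lebesgue measure of a sequence in $H$ belongs to $H$.*

**Theorem 2.1**

*Under conditions 1 and 2, $\Lambda$ has a maximizer $\boldsymbol\alpha^*$ among the vectors with constituents in $H$, and any two maximizers agree almost everywhere. When $\boldsymbol\alpha$ is itself such a vector, it is a maximizer.*

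This theorem serves only to define the target. From now on, $\boldsymbol\alpha^*$ is any fixed maximizer.

### 2.2. Maximum likelihood estimation

Define the theoretical and empirical norms by

$$
\|f\|_w^2=E R_w(f^2),\qquad \|f\|_{nw}^2=\bar R_w(f^2),
$$

and for vectors put $\|\mathbf a\|^2=\sum_{w,y}\|a_{wy}\|_w^2$ and $\|\mathbf a\|_n^2=\sum_{w,y}\|a_{wy}\|_{nw}^2$. Write $\|\cdot\|_\infty$ for the supremum norm on $\mathscr T\times\mathscr X$, and $\|\cdot\|_{L_2}$ for the $L_2$ norm under the uniform distribution on this set.

Let $G=G_n\subset H$ be a linear space of bounded functions, of dimension $N_n$ with $1\le N_n<\infty$. Put

$$
A_n=\sup_{g\in G,\ g\neq0}\frac{\|g\|_\infty}{\|g\|_{L_2}},\qquad
\rho_n=\sum_{w,y}\,\inf_{g\in G}\|g-\alpha^*_{wy}\|_\infty .
$$

**Theorem 2.2**

*Assume conditions 1 and 2, and let $A_n^2N_n/n\to0$ and $A_n\rho_n\to0$. With probability tending to one, $\hat{\boldsymbol\alpha}_n$ exists and is unique. Moreover,*

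$$
\|\hat{\boldsymbol\alpha}_n-\boldsymbol\alpha^*\|^2=O_P(\rho_n^2+N_n/n)
\quad\text{and}\quad
\|\hat{\boldsymbol\alpha}_n-\boldsymbol\alpha^*\|_n^2=O_P(\rho_n^2+N_n/n).
$$

### 2.3. Functional ANOVA models

In the main application, $H$ consists of sums of functions of at most $d$ variables each, and $G$ is built from tensor products of splines with $J$ equally spaced knots per variable. For components of smoothness $p$ and splines of sufficient degree, $A_n^2=O(J^d)$, $N_n=O(J^d)$ and $\rho_n=O(J^{-p})$; see Huang (1998). If $p>d/2$ and $J$ is of order $n^{1/(2p+d)}$, theorem 2.2 applies and gives squared error $O_P(n^{-2p/(2p+d)})$. Huang & Stone (1998) go on to deduce rates for the individual ANOVA components. We do not revisit that application.

## 3. Preliminaries

By (1.3), both maximizations split into at most $K^2$ separate problems, one for each possible move. It therefore suffices to prove the theorems for a single constituent.

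Fix the pair $w,y$ and drop it from the notation. Thus $\lambda=\lambda_{wy}$, $\alpha^*=\alpha^*_{wy}$, $\|\cdot\|=\|\cdot\|_w$, $\|\cdot\|_n=\|\cdot\|_{nw}$ and

$$
l(a)=\bar D(a)-\bar R(e^a).
$$

Define the measure $\mu$ by $\mu(f)=ER(f)$. Its mass is at most $\tau$, and $\|\cdot\|$ is the norm of $L_2(\mu)$. Condition 1 is assumed throughout, and $b$ denotes a common upper bound for all the intensities on $\mathscr T\times\mathscr X$.

**Lemma 3.1**

*There is a constant $M_1$ such that $\|f\|_{L_2}\le M_1\|f\|$ for every $f$.*

*Proof.* On the event $\{Y(0)=w,\ C=\tau,\ T_1\ge\tau\}$ we have $R(f^2)=\int_0^\tau f^2(t,\mathbf X(t))\,dt$. Given $\mathbf X$, this event has probability at least $c^2e^{-Kb\tau}$, by conditional independence, condition 1 and (1.2). Hence

$$
\|f\|^2\ge c^2e^{-Kb\tau}\int_0^\tau Ef^2(t,\mathbf X(t))\,dt\ge c^3e^{-Kb\tau}\int_{\mathscr T}\int_{\mathscr X}f^2(t,\mathbf x)\,d\mathbf x\,dt. \qquad\square
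$$

The next lemma contains everything we need about repeated transitions.

**Lemma 3.2**

*There is a constant $M_2$ such that, for every bounded $f$,*

$$
ED(f)=\mu(\lambda f),\qquad E[R(f)^2]\le\tau\|f\|^2,\qquad E[D(f)^2]\le M_2\|f\|^2 .
$$

*Proof.* Both $D_\nu(f)$ and $R_\nu(\lambda f)$ vanish off the event $\{T_{\nu-1}<C,\ Y(T_{\nu-1})=w\}$, which belongs to $\mathscr F_{\nu-1}$. On this event, (1.1) and Fubini's theorem show that both have conditional expectation

$$
\int_{T_{\nu-1}}^C(\lambda f)(t-T_{\nu-1},\mathbf X(t))\,P(T_\nu\ge t\mid\mathscr F_{\nu-1})\,dt
$$

given $\mathscr F_{\nu-1}$. Taking expectations and summing over $\nu$, first for $f\ge0$, proves the first claim. In particular, $D(1)<\infty$ almost surely. The second claim follows from the Cauchy–Schwarz inequality $R(f)^2\le R(1)R(f^2)$.

For the third, put $V_\nu=D_\nu(f)-R_\nu(\lambda f)$. This variable is bounded and $\mathscr F_\nu$-measurable, and it has mean zero given $\mathscr F_{\nu-1}$. The $V_\nu$ are therefore orthogonal. Since $D_\nu(f)^2=D_\nu(f^2)$, we also have $V_\nu^2\le2D_\nu(f^2)+2\tau b^2R_\nu(f^2)$. Fatou's lemma, applied to the partial sums, gives

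$$
E\big[(D(f)-R(\lambda f))^2\big]\le\sum_\nu EV_\nu^2\le2(b+\tau b^2)\|f\|^2 .
$$

As $E[R(\lambda f)^2]\le\tau b^2\|f\|^2$, we may take $M_2=4b+6\tau b^2$. $\square$

Put $B_n=M_1A_n$. Under the hypotheses of theorem 2.2 this is finite for large $n$, and lemma 3.1 gives

$$
\|h\|_\infty\le B_n\|h\|,\qquad h\in G. \tag{3.1}
$$

Thus $\|\cdot\|$ is a norm on $G$. Let $\phi_1,\dots,\phi_{N_n}$ be an orthonormal basis for this norm.

**Lemma 3.3**

*If $A_n^2N_n/n\to0$, then with probability tending to one, $\frac12\|h\|^2\le\|h\|_n^2\le\frac32\|h\|^2$ for all $h\in G$.*

*Proof.* For a point $z$, apply (3.1) to $h=\sum_j\phi_j(z)\phi_j$ and evaluate at $z$. This gives $\sum_j\phi_j^2(z)\le B_n^2$. Let $\Delta^2=\sum_{j,k}[\bar R(\phi_j\phi_k)-\mu(\phi_j\phi_k)]^2$. By lemma 3.2,

$$
E\Delta^2\le\frac\tau n\sum_{j,k}\mu(\phi_j^2\phi_k^2)\le\frac{\tau B_n^2N_n}{n}\to0 .
$$

Expanding $h\in G$ in the basis and using the Cauchy–Schwarz inequality, we get $\big|\|h\|_n^2-\|h\|^2\big|\le\Delta\|h\|^2$. $\square$

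**Lemma 3.4**

*For every real $u$,*

$$
e^u-1-u\ge\frac{u^2}{2+|u|}. \tag{3.2}
$$

*Proof.* For $u\ge0$ the left side is at least $u^2/2$. For $u=-v\le0$ the claim is equivalent to $(2+v)e^{-v}+v-2\ge0$. This expression vanishes at $v=0$ and has derivative $1-(1+v)e^{-v}\ge0$. $\square$

## 4. Proof of theorem 2.1

By lemma 3.2, $\Lambda(a)=\mu(\lambda a-e^a)$ for bounded $a$. As in Huang & Stone (1998), this integral also gives $\Lambda(a)$ for unbounded $a$, with the value $-\infty$ allowed. The integrand is bounded above by a constant and $\Lambda(0)$ is finite, so $\Lambda^*=\sup_{a\in H}\Lambda(a)$ is finite.

We use the midpoint argument familiar from the projection theorem in Hilbert space. Take $a_k\in H$ with $\Lambda(a_k)$ finite and tending to $\Lambda^*$. Then

$$
\|e^{a_j/2}-e^{a_k/2}\|^2=2\Lambda\Big(\frac{a_j+a_k}2\Big)-\Lambda(a_j)-\Lambda(a_k)\le2\Lambda^*-\Lambda(a_j)-\Lambda(a_k), \tag{4.1}
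$$

which tends to zero as $j,k\to\infty$. Hence a subsequence of $a_k$ converges $\mu$-almost everywhere to a function $\alpha^*$ with values in $[-\infty,\infty)$. Fatou's lemma gives $\Lambda(\alpha^*)\ge\Lambda^*$. Since $\lambda>0$, it follows that $\alpha^*$ is finite $\mu$-almost everywhere, and we set it to zero on the exceptional set.

By lemma 3.1, the subsequence also converges Lebesgue-almost everywhere, and so in measure. Thus $\alpha^*\in H$ by condition 2, and $\alpha^*$ is a maximizer. Applying (4.1) and lemma 3.1 to two maximizers shows that they agree almost everywhere. Finally, $\alpha=\log\lambda$ maximizes the integrand pointwise. $\square$

*Remark.* Altering a function on a Lebesgue null set $F$ does not change $\Lambda$, because $\mu(F)=0$. Indeed, by condition 1(iii) and Fubini's theorem, almost surely $\int_s^\tau\operatorname{ind}((t-s,\mathbf X(t))\in F)\,dt=0$ for $s=0$ and for almost every $s\in\mathscr T$. By (1.1), the conditional laws of $T_1,T_2,\dots$ given $\mathbf X$ are absolutely continuous on $\mathscr T$, so $R(F)=0$ almost surely. Any version of $\boldsymbol\alpha^*$ may therefore be used in defining $\rho_n$.

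## 5. Proof of theorem 2.2

Since $A_n\ge1$, we have $\rho_n\to0$. In particular $\alpha^*$ is bounded. Put $U=1+\|\alpha^*\|_\infty$, and take $n$ so large that $\rho_n\le1$ and $A_n<\infty$. As $G$ is finite-dimensional, it contains a non-random $g^*$ with $\|g^*-\alpha^*\|_\infty\le\rho_n$, and then $\|g^*\|_\infty\le U$. Define the score at $g^*$ and its length by

$$
S(h)=\bar D(h)-\bar R(e^{g^*}h),\qquad Z=\Big(\sum_jS(\phi_j)^2\Big)^{1/2}.
$$

Then $|S(h)|\le Z\|h\|$ for $h\in G$.

### 5.1. Length of the score

Since $\phi_j\in H$, the differentiable function $u\mapsto\Lambda(\alpha^*+u\phi_j)$ is maximal at $u=0$. Hence $\mu(\lambda\phi_j)=\mu(e^{\alpha^*}\phi_j)$. Lemma 3.2 now gives

$$
ES(\phi_j)=\mu\big((e^{\alpha^*}-e^{g^*})\phi_j\big),\qquad
\operatorname{var}S(\phi_j)\le\frac{2(M_2+\tau e^{2U})}{n}.
$$

By Bessel's inequality, the squares of these means sum to at most $\|e^{\alpha^*}-e^{g^*}\|^2\le\tau e^{2U}\rho_n^2$. Therefore

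$$
EZ^2\le\tau e^{2U}\rho_n^2+2(M_2+\tau e^{2U})\frac{N_n}{n}. \tag{5.1}
$$

### 5.2. Error of the estimate

By (5.1) and the hypotheses of the theorem, $B_n^2EZ^2\to0$. So, with probability tending to one, $4e^UB_nZ\le1$ and the inequalities of lemma 3.3 hold. The rest of the argument takes place on this event.

For every $h\in G$, we obtain from (3.2), (3.1) and lemma 3.3 that

$$
l(g^*+h)-l(g^*)=S(h)-\bar R\big(e^{g^*}(e^h-1-h)\big)\le Z\|h\|-\frac{e^{-U}\|h\|^2}{2(2+B_n\|h\|)} .
$$

Consequently, $l(g^*+h)\ge l(g^*)$ implies

$$
\|h\|\le2e^UZ\,(2+B_n\|h\|)\le4e^UZ+\tfrac12\|h\|,
$$

and hence $\|h\|\le8e^UZ$.

The set $\{g\in G: l(g)\ge l(g^*)\}$ is thus bounded. It is also non-empty and closed, since $l$ is continuous on $G$. Hence $l$ attains its maximum over $G$ at some $\hat\alpha_n$, and $\|\hat\alpha_n-g^*\|\le8e^UZ$. By lemma 3.3, distinct members of $G$ differ on a set of positive $\bar R$-measure, so $l$ is strictly concave on $G$ and the maximizer is unique.

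Finally, both $\|g^*-\alpha^*\|$ and $\|g^*-\alpha^*\|_n$ are at most $\sqrt\tau\,\rho_n$. The triangle inequality and lemma 3.3 give

$$
\max\big(\|\hat\alpha_n-\alpha^*\|,\ \|\hat\alpha_n-\alpha^*\|_n\big)\le10e^UZ+\sqrt\tau\,\rho_n .
$$

By (5.1) and Markov's inequality, the square of the right side is $O_P(\rho_n^2+N_n/n)$. Summing over the finitely many pairs $w,y$ proves the theorem. $\square$
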